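\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ma}{M_{\rm a}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Log}{Log}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Anharmonic synchronization under position, velocity, and acceleration coupling: an exact graph test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical nonlinear oscillators $m_0\ddot x+f(x)=0$ are joined by linear, symmetric, nonnegative couplings in position, velocity, and acceleration. The force $f$ is assumed to vanish at the origin, to have a positive derivative that is rational, nonpolynomial, and has only simple poles, and to be either odd or without a center of symmetry. An example is $x+\varepsilon\arctan x$ with any $\varepsilon>0$. It is proved that the oscillators synchronize from every initial condition if and only if no nontrivial equitable partition of the network (with signs, when $f$ is odd) leaves all dampers idle. The key fact is that in every undamped solution the nonzero waveforms are algebraically independent, apart from repetitions up to sign. The same test is valid for Baire-generic restoring forces. It is coNP-complete, and it fails for the pure Duffing force.
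\end{abstract}

\section{Introduction}

Take $q$ copies of the oscillator $m_0\ddot x_i+f(x_i)=0$, where $m_0>0$, and join them into the network
\begin{equation}\label{eqn:net}
m_0\ddot x_i+f(x_i)+\sum_{j=1}^q m_{ij}(\ddot x_i-\ddot x_j)+\sum_{j=1}^q b_{ij}(\dot x_i-\dot x_j)+\sum_{j=1}^q k_{ij}(x_i-x_j)=0 .
\end{equation}
The weights are symmetric and nonnegative. They define three graphs $\mathcal M,\mathcal B,\mathcal K$ with Laplacians $M,B,K$. We call the edges of $\mathcal B$ dampers. For the harmonic force $f(x)=k_0x$, Tuna \cite{tuna20} determined when all the differences $x_i-x_j$ die out.

\medskip\noindent{\bf Harmonic test.} The oscillators synchronize if and only if the matrix
\[
(M+m_0I)^{-1/2}\bigl(B+{\rm i}(K+k_0I)\bigr)(M+m_0I)^{-1/2}-{\rm i}\tfrac{k_0}{m_0}I
\]
has exactly one eigenvalue on the imaginary axis.
\medskip

As \cite{tuna20} points out, this test does not reduce to graph connectivity, and its verdict can change with the parameters $(m_0,k_0)$ of the individual units. It also relies on exact linearity. In a network of LC-tanks under RLC coupling, $x_i$ is a node flux and $f$ is the current--flux characteristic of an inductor, which bends as soon as the core begins to saturate.

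Our aim is an exact test for such nonlinear units. For an explicit dense class of forces, which contains $k_0x+\varepsilon\arctan x$ for every $\varepsilon>0$, we obtain the following.

\medskip\noindent{\bf Anharmonic test.} The oscillators synchronize if and only if $\mathcal M$ and $\mathcal K$ have no nontrivial common equitable partition (with signs, if $f$ is odd) that leaves every damper idle.
\medskip

This covers all network sizes, all weights, and all amplitudes, and the parameters of the units do not appear in it. Necessity is easy. For sufficiency we must show that a nonlinear, possibly chaotic, conservative network has not even one orbit that evades the dampers by accident. Such accidents do happen to harmonic oscillators, and we will see that they happen to Duffing oscillators too.

We now place this result in the literature. Harmonic oscillators under velocity coupling were treated by Ren \cite{ren08}. Position coupling over a separate graph was added in \cite{tuna17,tuna19}, and acceleration coupling in \cite{tuna20}. The pairs $(\mathcal B,\mathcal K)$ that synchronize linear units for some weights, or for all weights, are described in \cite{tunaS}. On the nonlinear side, it is classical that balanced partitions give invariant subspaces \cite{sgp03}. The signed versions used here come from Neuberger, Sieben, and Swift \cite{nss} and from Aguiar and Dias \cite{ad}. The converse question, whether the pattern seen along one orbit must be balanced, is the subject of the rigidity conjectures; see \cite{stewart22}. The closest result we know is that of Joly and Percie du Sert \cite{jp}, who answer it positively for a generic vector field compatible with a given graph. Their theorem does not apply to \eqref{eqn:net}, where the coupling is linear and only one function of one variable is free. Our result applies to specified forces and determines all polynomial relations along an orbit.

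Section~\ref{sec:main} states the test and reduces it to a theorem on undamped solutions. Section~\ref{sec:complex} proves that theorem. Section~\ref{sec:simple} gives simpler tests, settles the complexity of the general one, and treats generic forces.

\section{The equitable subspaces}\label{sec:main}

Let $\one$ be the vector of ones, $e_j$ the $j$th unit vector, and $\Ma=M+m_0I$. With $f$ acting entrywise, \eqref{eqn:net} reads $\Ma\ddot x+B\dot x+Kx+f(x)=0$. As in \cite{tuna20}, the oscillators \emph{synchronize} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial conditions. This allows a solution to come to rest.

\begin{definition}
A \emph{restoring force} is a function $f\in C^1(\Real)$ with $f(0)=0$ and $f'>0$. It is \emph{admissible} if
\begin{enumerate}
\item $f'$ is a rational function, is not a polynomial, and has only simple poles in $\Complex$;
\item either $f$ is odd or its graph has no center of symmetry.
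\end{enumerate}
\end{definition}

Let $k_0>0$. The odd force $k_0x+k_3x^3+\varepsilon\arctan x$ is admissible for $k_3\ge0$ and $0\ne\varepsilon>-k_0$. The asymmetric force $k_0x+\varepsilon\log(1+x^2)$ is admissible for $0<|\varepsilon|<k_0$.

\begin{definition}
A \emph{pattern subspace} is the span of nonzero vectors $\sigma_1,\dots,\sigma_m$ $(m\ge0)$ with disjoint supports. Their entries must lie in $\{0,1,-1\}$ if $f$ is odd, and in $\{0,1\}$ otherwise. A pattern subspace $\Delta$ is \emph{equitable} if $M\Delta\subset\Delta$ and $K\Delta\subset\Delta$.
\end{definition}

\begin{theorem}\label{thm:test}
Let $f$ be admissible. For every solution of \eqref{eqn:net}, the state $(x,\dot x)$ approaches the union of the sets $\Delta\times\Delta$, taken over the equitable subspaces $\Delta\subset\nul B$. The oscillators synchronize if and only if
\begin{equation}\label{eqn:test}
\text{every equitable subspace of $\nul B$ is contained in $\spn\{\one\}$.}
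\end{equation}
\end{theorem}

When $f$ is not odd, we may enlarge $\Delta$ by $\one$, so that the supports partition the nodes into cells. Then $\Delta$ is equitable when, for any two distinct cells $C,C'$, each of the sums $\sum_{j\in C'}m_{ij}$ and $\sum_{j\in C'}k_{ij}$ is constant over $i\in C$. Condition \eqref{eqn:test} says that every such partition with more than one cell separates the ends of some damper.

Theorem~\ref{thm:test} comes from the following description of the undamped network
\begin{equation}\label{eqn:free}
\Ma\ddot x+Kx+f(x)=0 .
\end{equation}

\begin{theorem}\label{thm:indep}
Let $f$ be admissible. Every real solution of \eqref{eqn:free} has the form $x(t)=\sum_{l=1}^m z_l(t)\sigma_l$, where $\sigma_1,\dots,\sigma_m$ are the generators of an equitable subspace and the functions $z_1,\dots,z_m$ are algebraically independent over $\Complex$.
\end{theorem}

Nonlinearity alone is not enough for either theorem. Let $q=4$ and $m_0=1$, and let the nonzero weights be
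\[
m_{12}=k_{12}=6,\qquad m_{23}=k_{23}=2,\qquad b_{24}=1 .
\]
Suppose $\eta$ lies in an $M$-invariant subspace of $\nul B$, and put $\zeta=M\eta$. Then $\zeta_2=\zeta_4=0$ and $\zeta_1+\zeta_3=0$, while $(M\zeta)_2=(M\zeta)_4$ gives $6\zeta_1+2\zeta_3=0$. Hence $\zeta=0$ and $\eta\in\spn\{\one\}$, so \eqref{eqn:test} holds. Now take the Duffing force $f(x)=x+x^3$ and $\xi=[2\ \ 1\ \ {-2}\ \ 1]^T$. The vector $(M+I)\xi$ is the entrywise cube of $\xi$. Therefore $x=\phi(t)\xi$ solves \eqref{eqn:net} whenever $\ddot\phi+\phi+\phi^3=0$, and the network does not synchronize. By Theorem~\ref{thm:test}, it does synchronize once $\varepsilon\arctan x$ is added to $f$, however small $\varepsilon>0$ is.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:test}, given Theorem~\ref{thm:indep}]
The energy
\[
V=\tfrac12\dot x^T\Ma\dot x+\tfrac12x^TKx+\sum_i\int_0^{x_i}f
\]
has compact sublevel sets, and $\dot V=-\dot x^TB\dot x$. By LaSalle's principle, each $\omega$-limit set consists of solutions with $B\dot x\equiv0$. These solve \eqref{eqn:free}. In the notation of Theorem~\ref{thm:indep}, the vector $\sum_l z_l(t)B\sigma_l$ is then constant. Independence forces $B\sigma_l=0$ for every $l$. This proves the first assertion and the sufficiency of \eqref{eqn:test}.

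Conversely, let $\Delta\subset\nul B$ be equitable and not contained in $\spn\{\one\}$. Since $f(\Delta)\subset\Delta$, the set $\Delta\times\Delta$ is invariant. The flow on it preserves both $V$ and Lebesgue measure. Poincar\'e's recurrence theorem gives a recurrent solution with $x(0)\notin\spn\{\one\}$, and this solution does not synchronize.
\end{proof}

\section{Motions in complex time}\label{sec:complex}

This section proves Theorem~\ref{thm:indep}. The force has logarithmic branch points off the real axis. Circling a complex time at which an oscillator reaches one of them adds a constant to its force. After many turns this constant is large and drives the oscillator straight back to the branch point. We show that these short bounces can play the role of a control input. Any polynomial relation must then survive external forcing, and only the equitable relations do.

Three ingredients are borrowed. The argument with differential forms in Lemma~\ref{lem:exist} is that of Ax \cite{ax71}. The appearance of new singularities on distant sheets around a logarithmic one is known from the Duffing equation \cite{flt88}. The use of brackets with constant vector fields in Lemma~\ref{lem:H} is standard in geometric control \cite{jk85}, and was applied to oscillator networks in \cite{ce14}.

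\medskip
Write $r=f'$, let $\Sigma$ be its set of poles, and let $\res(a)\ne0$ be the residue at $a\in\Sigma$. The poles are nonreal and come in conjugate pairs, so $|\Sigma|\ge2$. Put $A=\Ma^{-1}$. This matrix is positive definite. It is also entrywise nonnegative, because $\Ma$ is positive definite with nonpositive off-diagonal entries.

Fix a nonconstant real solution $x^\circ$ of \eqref{eqn:free}. It is analytic. Let $X\subset\Complex^q$ be the Zariski closure of its range, that is, the common zero set of the polynomials that vanish along it.

A \emph{motion} is a holomorphic germ $x(t)\in(\Complex\setminus\Sigma)^q$ satisfying
\begin{equation}\label{eqn:motion}
\ddot x=-A\bigl(Kx+w(x)\bigr),\qquad w(x)=[w_1(x_1)\ \cdots\ w_q(x_q)]^T,
\end{equation}
where each $w_j$ is a local primitive of $r$ with its own constant of integration. A motion is \emph{full} if the Zariski closure of its range is $X$. Analytic continuation preserves fullness.

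\begin{definition}
A motion has a \emph{crossing} at $t_0$ if it continues as a motion along a segment $[t_1,t_0)$, the state $(x,\dot x)$ has a limit $(a,v)$ at $t_0$, the set $S=\{j:a_j\in\Sigma\}$ is nonempty, and $v_j\ne0$ for all $j\in S$. We call $S$ the \emph{cluster} of the crossing.
\end{definition}

We will produce crossings by the following perturbation lemma.

\begin{lemma}\label{lem:hit}
Let $P:\Complex\to\Complex^q$ be a polynomial of degree at most two, with $P_j(s_0)=0\ne P_j'(s_0)$ for all $j$ in a nonempty set $S_0$. Consider the equations
\[
Y''=G_n(Y)+\varepsilon_n\sum_{j\in S_0}c_j\log Y_j ,
\]
where $c_j\in\Complex^q$, $\varepsilon_n\to0$, and the holomorphic maps $G_n$ converge uniformly to the constant $P''$ on a ball about $P(s_0)$. Fix $s_1\ne s_0$ sufficiently close to $s_0$, depending only on $P$ and the ball. Let $Y_n$ be solutions near $s_1$ with $(Y_n,Y_n')(s_1)\to(P,P')(s_1)$, whose logarithms at $s_1$ are bounded in $n$.

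Then for large $n$ the solution continues along a segment $[s_1,s_n)$ with $s_n\to s_0$, on which $Y_n-P\to0$ in $C^1$. Both $Y_n$ and $Y_n'$ have limits at $s_n$, and the limit of $Y_{n,j}$ is zero for some $j\in S_0$.
\end{lemma}

\begin{proof}
Consider the closed disc with center $s_1$ and radius $2|s_1-s_0|$. We take it so small that $P$ maps it into the interior of the ball and $|P_j'-P_j'(s_0)|\le|P_j'(s_0)|/4$ on it for $j\in S_0$. Continue $Y_n$ along a radius as long as no $Y_{n,j}$ with $j\in S_0$ vanishes and $|Y_n'-P'|$ stays below a small fixed bound.

For $j\in S_0$, the projection of $Y_{n,j}$ on a suitable direction in $\Complex$ then increases at a rate of at least $|P_j'(s_0)|/2$. Hence $\arg Y_{n,j}$ changes by at most $2\pi$, and $\int|\log Y_{n,j}|\,|ds|$ is bounded independently of $n$ and of the radius. It follows that $Y_n''$ is integrable and that $Y_n-P\to0$ in $C^1$, uniformly over all radii. So for large $n$ the continuation can stop only at the boundary or at a zero of some $Y_{n,j}$ with $j\in S_0$.

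If it reached the boundary on every radius, these $Y_{n,j}$ would be holomorphic and free of zeros in the disc. For large $n$ this contradicts Hurwitz's theorem. So on some radius it stops at a zero $s_n$. Since each $P_j$ with $j\in S_0$ vanishes in the disc only at $s_0$, we have $s_n\to s_0$.
\end{proof}

\begin{lemma}\label{lem:exist}
Some full motion has a crossing.
\end{lemma}

\begin{proof}
Let $Z$ be the Zariski closure of the curve $(x,v,w)=(x^\circ,\dot x^\circ,f(x^\circ))$ in $(\Complex\setminus\Sigma)^q\times\Complex^{2q}$. It is irreducible and invariant under the vector field
\[
D=v\cdot\partial_x-A(Kx+w)\cdot\partial_v+\sum_jr(x_j)v_j\partial_{w_j},
\]
whose trajectories project to motions. The function field $L$ of $Z$ consists of meromorphic functions of $t$, and $D$ acts on it as $d/dt$.

\emph{Step 1: $\dim Z>\dim X$.} Otherwise we may relabel so that $x_1,\dots,x_m$, with $m=\dim X\ge1$, form a transcendence basis of $L$. The $m$ closed forms $\beta_j=dw_j-r(x_j)\,dx_j$, $j\le m$, annihilate $D\ne0$. They are therefore linearly dependent over $L$. Take a shortest relation $\sum c_j\beta_j=0$, say with $c_1=1$. By Cartan's formula the Lie derivative of each $\beta_j$ along $D$ is zero. Hence $\sum(Dc_j)\beta_j=0$. This relation is shorter, so every $c_j$ is constant.

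The element $\sum c_jw_j$ of $L$ now has partial derivative $r(x_1)$ with respect to $x_1$. So does its normalized trace to $\Complex(x_1,\dots,x_m)$. This is impossible, because the derivative of a rational function has no nonzero residue.

\emph{Step 2: fast full motions.} By Step 1 and the theorem on fiber dimensions, the fiber of $Z\to X$ over $x^\circ(0)$ contains an irreducible closed curve $\Gamma$ through the initial state of $x^\circ$. Every motion starting from $\Gamma$ stays in $X$.

Fix a degree, and let $Q_1,\dots,Q_N$ be a basis, modulo the ideal of $X$, of the polynomials up to that degree. They are linearly independent along a motion exactly when the matrix $(D^nQ_i)_{n\ge0,\,i\le N}$ has rank $N$ at its initial state. This holds for $x^\circ$, hence at all but finitely many points of $\Gamma$. Letting the degree vary, we see that all but countably many points of $\Gamma$ give full motions. A closed affine curve is unbounded. So there are full motions $x_n$ with initial states $(x^\circ(0),v_n,w_n)$ and $R_n:=|v_n|+|w_n|^{1/2}\to\infty$.

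Pass to a subsequence along which $(v_n/R_n,w_n/R_n^2)\to(\bar v,\bar w)\ne0$, and put
\[
P(s)=x^\circ(0)+\bar vs-\tfrac12A\bar ws^2 .
\]
The rescaled motions $\tilde x_n(s)=x_n(s/R_n)$ satisfy
\[
\tilde x_n''=-R_n^{-2}Aw_n-R_n^{-2}A\bigl(K\tilde x_n+f(\tilde x_n)-f(x^\circ(0))\bigr),
\]
with $f$ continued analytically. They converge to $P$ in $C^1$ along any fixed path from $0$ on which no $P_j$ meets $\Sigma$.

\emph{Step 3: the crossing.} Constant entries of $P$ are real and never meet $\Sigma$. Let $T$ be the finite set of critical points of the nonconstant entries. We claim that some $P_j$ takes a value in $\Sigma$ at a point $s_0\notin T$. This is clear if $T$ is empty. Otherwise take an extreme point $s_*$ of the convex hull of $T$. It is the critical point of some quadratic $P_j$. Choose $a\in\Sigma$ with $a\ne P_j(s_*)$. The two roots of $P_j=a$ are distinct and have midpoint $s_*$, so one of them is not in $T$.

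Now apply Lemma~\ref{lem:hit} to $\tilde x_n-P(s_0)$, with $S_0=\{j:P_j(s_0)\in\Sigma\}$.
\end{proof}

Call a crossing of a full motion \emph{minimal} if its cluster has the least size among all crossings of full motions. To a crossing we attach the vectors
\[
\rho=\sum_{j\in S}\res(a_j)e_j,\qquad h=A\rho .
\]
Near the crossing, \eqref{eqn:motion} takes the form
\begin{equation}\label{eqn:local}
\ddot x=G(x)-A\sum_{j\in S}\rho_j\log(x_j-a_j)\,e_j ,
\end{equation}
with $G$ holomorphic near $a$.

\begin{lemma}\label{lem:bounce}
Consider a minimal crossing at $t=0$. There is $\nu\ne0$ such that $v_j=\nu h_j$ for all $j\in S$. Moreover, there are nonzero numbers $\tau_n\to0$ and paths $\gamma_n$ from $0$ to $\tau_n$, of length $O(|\tau_n|)$, with the following properties.
\begin{enumerate}
\item After winding about $0$ a suitable number of times, at an arbitrarily small radius, the motion continues along $\gamma_n$ to a crossing at $\tau_n$. This crossing has the same cluster $S$ and the same $a_j$ for $j\in S$.
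\item On $\gamma_n$ the state tends to $(a,v)$ at $0$, the velocity is bounded independently of $n$, and, uniformly as $n\to\infty$,
\begin{equation}\label{eqn:parabola}
x_j-a_j=\nu h_j\,t(1-t/\tau_n)\,(1+o(1)),\qquad j\in S .
\end{equation}
\item Each $t\in\gamma_n$ is joined to an end of $\gamma_n$ by a subpath of length $O(|t(1-t/\tau_n)|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=a+tu$. Equation \eqref{eqn:local}, with its data at $0$, is equivalent to
\[
u(t)=v+t\int_0^1(1-\theta)\bigl[g(\theta t,u(\theta t))-h\log(\theta t)\bigr]\,d\theta ,
\]
where $g$ is holomorphic near $(0,v)$. Let $\Omega$ be the region $|t|(1+|\log t|)<c$ on the Riemann surface of the logarithm. It is connected, and stable under $t\mapsto\theta t$ for $0<\theta\le1$. For small $c$, the right side is a contraction on the holomorphic maps from $\Omega$ to a small closed ball about $v$. The same estimate gives uniqueness on the original segment. So the motion continues to all of $\Omega$, where $u$ stays near $v$ and
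\begin{equation}\label{eqn:vel}
\dot x=v-ht\log t+O(|t|).
\end{equation}

Since $\rho^*A\rho>0$, some $h_j$ with $j\in S$ is nonzero. Among the corresponding ratios $v_j/h_j$, let $\nu$ have the least modulus. Take $t_n=\nu/(\pi{\rm i}n)$ on a sheet where $\arg t_n=2\pi n+O(1)$. Then $t_n\log t_n\to2\nu$. The functions $Y_n(s)=(x(t_ns)-a)/t_n$ satisfy
\[
Y_n''=-h\,t_n\log t_n+t_nG(a+t_nY_n)-t_nA\sum_{j\in S}\rho_j\log(Y_{n,j})\,e_j .
\]
By \eqref{eqn:vel}, they converge in $C^1$ to $P(s)=vs-\nu hs^2$ on some real interval $[0,c']$. The logarithms $\log Y_{n,j}=\log s+\log u_j$ are bounded at $s=c'$. By the choice of $\nu$, no $P_j$ with $j\in S$ vanishes on $(0,1)$. Continuous dependence extends the convergence to $[0,s_1]$ for any $s_1<1$.

Apply Lemma~\ref{lem:hit} with $s_0=1$ and $S_0=\{j\in S:v_j=\nu h_j\}$. We obtain a crossing at $\tau_n=t_ns_n$ whose cluster is contained in $S_0$. By minimality this cluster equals $S$, and so $S_0=S$.

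Let $\gamma_n$ be $t_n$ times the path $[0,s_1]\cup[s_1,s_n]$. It has the third property because $s_1$ is fixed and $s_n\to1$. For $j\in S$, the function $Y_{n,j}-\nu h_js(1-s/s_n)$ vanishes at both ends of the path, and its derivative is $o(1)$. This gives \eqref{eqn:parabola}.
\end{proof}

We call the motions along the paths $\gamma_n$ \emph{bounces}. The next lemma turns them into freedom to push the velocity in the direction $h$.

\begin{lemma}\label{lem:release}
There exist $h\ne0$, a full motion, and a connected complex submanifold $W$ of an open set in $\Complex^{2q}$ with the following properties. It contains a piece of the curve $(x,\dot x)$, it is contained in $X\times\Complex^q$, and the vector fields $\delta=v\cdot\partial_x-A(Kx+w(x))\cdot\partial_v$ and $h\cdot\partial_v$ are tangent to it.
\end{lemma}

\begin{proof}
Fix a minimal crossing at $t=0$, and relabel so that $1\in S$. Use the coordinates
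\[
z=(x_1-a_1)/h_1,\qquad y=x-a-zh ,
\]
in which $y$ ranges over the hyperplane $y_1=0$. By Lemma~\ref{lem:bounce}, $y_j/z\to0$ at the crossing for $j\in S$. Up to a constant, $\log(x_j-a_j)$ equals $\log z+\Log(1+y_j/(h_jz))$, where $\Log$ is the principal branch. In \eqref{eqn:local} the terms with $\log z$ add up to $-h\log z$, which does not enter $\ddot y$. Hence
\begin{equation}\label{eqn:y}
\ddot y=F(y,z)+\sum_{j\in S}d_j\Log\Bigl(1+\frac{y_j}{h_jz}\Bigr),
\end{equation}
with constant vectors $d_j$ and with $F$ holomorphic for $|y|,|z|<\epsilon$. Expand in powers of $z$ the vector field
\[
\mathbf F=\dot y\cdot\partial_y+F(y,z)\cdot\partial_{\dot y}=\sum_{k\ge0}z^kF_k .
\]

Consider all crossings of full motions that have the same $S$, have the same $a_j$ for $j\in S$, and near which \eqref{eqn:y} holds. They are minimal and share the vector $h$. Let $E$ be the set of their limit values $(y,\dot y)$ with $|y|<\epsilon$. Let $\mathcal I$ be the ideal of holomorphic functions on $\{(y,\dot y):|y|<\epsilon\}$ that vanish on $E$. By Lemma~\ref{lem:bounce}, $\mathcal I$ contains $y_j$ and $\dot y_j$ for $j\in S$.

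Take $p\in E$ and the bounces that start from it, and write $\tau=\tau_n$. The ratios $y_j/z$, $j\in S$, stay small during the winding and, by \eqref{eqn:parabola}, along the bounce. So \eqref{eqn:y} persists, and $\ddot y$ is bounded. Consequently $(y,\dot y)=p+O(|\tau|)$ on the bounce, and for large $n$ the bounce ends in $E$. Each $y_j$ with $j\in S$ vanishes at both ends. Thus Lemma~\ref{lem:bounce} gives $|y_j/z|\le C\sup|\dot y_j|$, with the supremum taken over the bounce. For every $\Psi\in\mathcal I$ we get
\begin{equation}\label{eqn:dPsi}
\frac{d\Psi}{dt}=\mathbf F\Psi+O\Bigl(\max_{j\in S}\sup|\dot y_j|\Bigr).
\end{equation}
The constants here and below may depend on $p$, $\Psi$, and $k$, but not on $n$.

\emph{Step 1: $F_k\mathcal I\subset\mathcal I$ for every $k$.} Assume this for all indices below $k$. We first show that, for $0\le l\le k+1$, every member of $\mathcal I$ is $O(|\tau|^l)$ on the bounces. This is clear for $l=0$. Suppose it holds for some $l\le k$. It then applies to $\dot y_j$ for $j\in S$ and to $F_i\Psi$ for $i<k$. Since $z=O(|\tau|)$, the right side of \eqref{eqn:dPsi} is $O(|\tau|^l)$. Integrating from $p$ gives the case $l+1$.

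Inserting the case $l=k+1$ into \eqref{eqn:dPsi} yields $d\Psi/dt=z^k(F_k\Psi)(p)+O(|\tau|^{k+1})$. Integrate over the whole bounce. As $\Psi$ vanishes at both ends, \eqref{eqn:parabola} gives
\[
0=(F_k\Psi)(p)\,\nu^k\tau^{k+1}\Bigl(\frac{(k!)^2}{(2k+1)!}+o(1)\Bigr)+O(|\tau|^{k+2}).
\]
Hence $(F_k\Psi)(p)=0$. Since $p\in E$ was arbitrary, the induction is complete. We have also shown that every member of $\mathcal I$ is $O(|\tau|^l)$ on the bounces for every $l$.

\emph{Step 2: the equations of $X$.} Let the polynomial $Q$ vanish on $X$, and write $Q(a+y+zh)=\sum_kz^kQ_k(y)$. We claim that every $Q_k$ lies in $\mathcal I$. Assume this for the indices below $k$. Since $Q$ vanishes along the bounces, $z^kQ_k(p)=O(|\tau|^{k+1})$ on them. Each bounce has a point where $|z|$ is comparable to $|\tau|$. So $Q_k(p)=0$.

\emph{Step 3: the manifold.} Let $p_0\in E$ belong to the crossing fixed at the start. In the ring of holomorphic germs in $(y,\dot y,z)$ at $(p_0,0)$, let $J$ be the ideal generated by $\mathcal I$. Choose finitely many generators $\Psi=(\Psi_1,\dots,\Psi_N)$ from $\mathcal I$, including $y_j$ and $\dot y_j$ for $j\in S$. By Step 1, $\mathbf F\Psi_i\in J+(z^l)$ for every $l$. Krull's intersection theorem gives $\mathbf F\Psi_i\in J$. By Step 2, a finite set of defining polynomials of $X$ also lies in $J$. These finitely many memberships hold on one neighborhood of $(p_0,0)$.

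On the segment leading to the crossing we have $|y_j/z|\le C\sup_{[0,t]}|\dot y_j|$ for $j\in S$. Hence $|d\Psi/dt|\le C\sup_{[0,t]}|\Psi|$ for small $t$. Since $\Psi(p_0)=0$, Gronwall's inequality gives $\Psi=0$ there.

Pick a state $(x_*,v_*)$ on this part of the segment, so that $z\ne0$. Near it, the analytic set $\{\Psi=0\}\subset\Complex^{2q}$ lies in $X\times\Complex^q$. Both $\delta$ and $h\cdot\partial_v$ preserve the ideal $(\Psi_1,\dots,\Psi_N)$. Indeed, each logarithm in \eqref{eqn:y} is a holomorphic multiple of its $y_j$, and $h\cdot\partial_v=\partial_{\dot z}$ annihilates $\Psi$. So the two local flows preserve this analytic set, its singular locus, the singular locus of that, and so on. The last of these sets to contain $(x_*,v_*)$ is smooth at that point. Let $W$ be a small connected neighborhood of $(x_*,v_*)$ in it.
\end{proof}

\begin{lemma}\label{lem:H}
There is a nonzero equitable subspace whose complexification $H$ satisfies $X+H=X$. Moreover, if $U$ is the union of the supports of its vectors, then $\sum_{j\in U}x_je_j\in H$ for all $x\in X$.
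\end{lemma}

\begin{proof}
Let $H$ be the space of vectors $\eta\in\Complex^q$ for which $\eta\cdot\partial_v$ is tangent to $W$ everywhere. It contains $h$. Let $U$ be the union of the supports of its vectors. Put $R(x)=\operatorname{diag}(r(x_j))$ and $N(x)=A(K+R(x))$. For $\eta\in H$, the brackets
\[
[\eta\cdot\partial_v,\delta]=\eta\cdot\partial_x,\qquad[\eta\cdot\partial_x,\delta]=-(N(x)\eta)\cdot\partial_v
\]
are tangent to $W$. The projection of $W$ is Zariski dense in $X$, because it contains a piece of a full motion. So $\eta\cdot\partial_x$ preserves the ideal of $X$, and $X+H=X$.

Now bracket the second field repeatedly with $\xi\cdot\partial_x$, where $\xi\in H$. This produces all derivatives at $u=0$ of the rational function
\begin{equation}\label{eqn:rat}
u\mapsto N(x+u\xi)\eta .
\end{equation}
Hence, at each $(x,v)\in W$, the vector $(0,\zeta)$ is tangent to $W$ whenever $\zeta$ is a value or a residue of \eqref{eqn:rat}.

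\emph{Step 1: the residues.} For $(j,a)\in U\times\Sigma$ put $\rho_{j,a}=\sum\res(b)e_k$. The sum runs over the pairs $(k,b)\in U\times\Sigma$ for which $x_k-b$ is proportional to $x_j-a$ on $X$. Each $k$ occurs at most once, since the coordinates in $U$ are nonconstant on $X$.

Take $\xi=\eta\in H$ with support $U$. The pair $(j,a)$ gives \eqref{eqn:rat} a pole at $u=(a-x_j)/\eta_j$, and contributes $\res(a)Ae_j$ to the residue there. Because $X+H=X$, two pairs give the same pole for all $x\in X$ exactly when they are proportional in the above sense. Any other coincidence is confined to a proper analytic subset of $W$. So $(0,A\rho_{j,a})$ is tangent to $W$ on a dense subset, and therefore everywhere. That is, $A\rho_{j,a}\in H$.

\emph{Step 2: a dimension count.} Put $j,k\in U$ in the same class if $x_k=\lambda x_j+\mu$ on $X$ for some constants $\lambda,\mu$. In that case $\eta_k=\lambda\eta_j$ on $H$. So $\dim H\le m$, where $m$ is the number of classes. Each $\rho_{j,a}$ is supported in the class of $j$ and has a nonzero $j$th entry. These vectors therefore span a space of dimension at least $m$. By Step 1, both dimensions equal $m$. We conclude that:
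\begin{itemize}
\item $H$ consists of all vectors supported in $U$ that obey the relations $\eta_k=\lambda\eta_j$;
\item $\Ma H$ is spanned by the vectors $\rho_{j,a}$;
\item the vectors $\rho_{j,a}$ of one class are proportional, and their support is the whole class.
\end{itemize}

\emph{Step 3: the signs.} Let $x_k=\alpha(x_j)$ be one of these affine relations. The map $\alpha$ is real, because the relation holds along $x^\circ$. By the last item, $\alpha$ permutes $\Sigma$, and $\res(\alpha(a))=\kappa\res(a)$ with $\kappa$ independent of $a$. A real affine map that permutes a finite set of at least two points is the identity or a reflection $s\mapsto\mu-s$. At most one reflection preserves $\Sigma$, since two would generate a translation.

Suppose the reflection occurs. Then $\kappa^2=1$. If $\kappa=1$, every $\rho_{j,a}$ is a multiple of the indicator vector of its class. Since $A$ is entrywise nonnegative, $H$ is then spanned by nonnegative vectors. The relation $\eta_k=-\eta_j$ would force $\eta_j=0$ on $H$, contrary to $j\in U$. So $\kappa=-1$.

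Whether or not the reflection occurs, $H$ is thus spanned by vectors $\sigma_1,\dots,\sigma_m$, each with entries $\pm1$ on one class and $0$ elsewhere. Every $\rho_{j,a}$ is a multiple of one of them. Hence $\Ma H=H$.

\emph{Step 4: the values.} The values of \eqref{eqn:rat} involve only the coordinates of $x$ in $U$. By Step 2, these coordinates fill a single coset of $H$ as $x$ ranges over $X$. So the set of all values, as $u,\xi,\eta$ vary, is the same at every point of $W$. It therefore lies in $H$. Multiplying by $\Ma$ gives
\[
(K+R(x))H\subset H
\]
for all $x\in X$ at which $R$ is defined.

Subtract this relation at two points of $X$. We find that $r(x_k)-r(x_j)$ is constant on $X$ whenever $j$ and $k$ share a class. If the reflection occurs, $r(\mu-s)-r(s)$ is therefore constant, and it vanishes at $s=\mu/2$. The graph of $f$ then has a center of symmetry. By admissibility $f$ is odd, and by uniqueness of the reflection $\mu=0$.

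So every relation reads $x_k=x_j$ or, for odd $f$ only, $x_k=-x_j$. This shows that $H$ is the complexification of a pattern subspace and that $\sum_{j\in U}x_je_j\in H$. It also gives $R(x)H\subset H$, whence $KH\subset H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
We must show that the Zariski closure $X$ of a real solution $x$ is the complexification of an equitable subspace. We use induction on the number of coordinates that are not identically zero. A constant solution satisfies $x^TKx+\sum_ix_if(x_i)=0$, so it is zero.

If $x$ is not constant, take $H$ and $U$ from Lemma~\ref{lem:H}. Write $x=x_U+\hat x$, where $x_U=\sum_{j\in U}x_je_j$. Then $f(x)=f(x_U)+f(\hat x)$. The vectors $x_U,f(x_U)$ lie in $H$, and $\hat x,f(\hat x)$ lie in $H^\perp$. The symmetric matrices $M$ and $K$ preserve both spaces. Hence $\hat x$ solves \eqref{eqn:free} by itself.

By induction, the Zariski closure $\hat X$ of $\hat x$ is the complexification of an equitable subspace, and it is supported outside $U$. Since $X+H=X$, we get $X=H\oplus\hat X$, which has the required form.
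\end{proof}

\section{Simpler tests and generic forces}\label{sec:simple}

We first relate the two tests of the introduction.

\begin{corollary}\label{cor:harmonic}
Suppose the coupling $(M,B,K)$ passes the harmonic test for at least one pair $(m_0,k_0)$. Then the oscillators \eqref{eqn:net} synchronize for every $m_0>0$ and every admissible $f$.
\end{corollary}

\begin{proof}
The proof that \eqref{eqn:test} is necessary applies to any restoring force with $f(\Delta)\subset\Delta$. A linear force has this property for every subspace. So \eqref{eqn:test} holds, with or without signs.
\end{proof}

The six-tank circuit of \cite{tuna20} passes the harmonic test at $(m_0,k_0)=(2,2)$ and fails it at $(1,1)$. By Corollary~\ref{cor:harmonic}, the failure disappears under any admissible nonlinearity.

An arithmetic condition on the weights reduces the test to connectivity. For linear units with $M=0$, the graph condition below characterizes the existence of \emph{some} synchronizing weights \cite[Thm.~1]{tunaS}.

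\begin{corollary}
Let $f$ be admissible and $q\ge2$. Suppose the nonzero $m_{ij}$ with $i<j$ are linearly independent over $\mathbb Q$, and so are the nonzero $k_{ij}$ with $i<j$. Then the oscillators synchronize if and only if $\mathcal M\cup\mathcal B\cup\mathcal K$ is connected and there is at least one damper.
\end{corollary}

\begin{proof}
If $B=0$, then $\Real^q$ violates \eqref{eqn:test}. If the union is disconnected, so does the span of the indicator of a component.

Conversely, let $\Delta\subset\nul B$ be equitable. Both $\Delta$ and $\Delta^\perp$ have rational bases. For rational $\eta\in\Delta$ and $\xi\in\Delta^\perp$ we have $\sum_{i<j}k_{ij}(\xi_i-\xi_j)(\eta_i-\eta_j)=0$, so every term vanishes. The same holds for $M$. Thus, for each edge $(i,j)$ of $\mathcal M\cup\mathcal K$, the vector $e_i-e_j$ lies in $\Delta$ or in $\Delta^\perp$.

Let $C$ be the set of nodes $i$ such that $e_i-e_j\in\Delta$ for some $j\ne i$. The $i$th entry of this vector differs from all its other entries. So no damper meets $i$, and every neighbor of $i$ in $\mathcal M\cup\mathcal K$ belongs to $C$. As the union is connected and has a damper, $C$ is empty. The vectors of $\Delta$ therefore agree across every edge, and $\Delta\subset\spn\{\one\}$.
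\end{proof}

For arbitrary weights, no efficient substitute for \eqref{eqn:test} exists unless ${\rm P}={\rm NP}$.

\begin{corollary}
Fix $m_0$ and an admissible $f$. Deciding whether \eqref{eqn:net} synchronizes, given integer weights in binary, is coNP-complete. This holds even with $M=0$ and a single damper.
\end{corollary}

\begin{proof}
The generators of a subspace violating \eqref{eqn:test} certify failure. For hardness, take integers $c_1,\dots,c_n$ and $d>\max|c_j|$. Use the nodes $1,\dots,n,u,v$, with one damper between $u$ and $v$. Give every pair of nodes the position weight $d$, except that $k_{uj}=d+c_j$ and $k_{vj}=d-c_j$. For $\eta\in\nul B$,
\[
K\eta=dq\,\eta-d(\one^T\eta)\one+\ell(\eta)(e_u-e_v),\qquad\ell(\eta)=\sum_jc_j(\eta_u-\eta_j).
\]
So a pattern subspace $\Delta\subset\nul B$ is equitable exactly when $\ell$ vanishes on it and either $\one\in\Delta$ or $\one\perp\Delta$.

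If $f$ is not odd, \eqref{eqn:test} therefore fails exactly when a nonempty subfamily of the $c_j$ sums to zero. This is the NP-complete subset sum problem.

If $f$ is odd, start from positive integers $g_1,\dots,g_p$ and an integer $L>\sum g_i$. Put $c_{2i-1}=3^iL+g_i$ and $c_{2i}=3^iL$. A generator $\sigma$ with $\ell(\sigma)=0$ and $\sigma_u\ne0$ must be $\pm\one$. If $\sigma_u=0$, then $\ell(\sigma)=0$ holds exactly when $\sigma_{2i}=-\sigma_{2i-1}$ for all $i$ and $\sum g_i\sigma_{2i-1}=0$. Such a $\sigma$ is orthogonal to $\one$. Thus \eqref{eqn:test} fails exactly when two disjoint nonempty subfamilies of the $g_i$ have equal sums. This problem is NP-complete \cite{wy92}.
\end{proof}

The same network with $(c_1,c_2,c_3)=(1,2,4)$ shows that Corollary~\ref{cor:harmonic} has no converse. It satisfies \eqref{eqn:test}. Yet $2e_1-3e_2+e_3$ is an eigenvector of $K$ in $\nul B$, so the harmonic test fails for every $(m_0,k_0)$.

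Finally, we pass from admissible forces to typical ones. Give the set of restoring forces the topology of $C^1$ convergence on compact intervals. It is a Baire space, and so is its subspace of odd forces.

\begin{theorem}
Each of these two spaces contains a dense $G_\delta$ set of forces for which the conclusions of Theorem~\ref{thm:test} hold simultaneously for all $q$, all $m_0$, and all couplings.
\end{theorem}

\begin{proof}
In the first space, discard the closed nowhere dense set of odd forces. Each space then has a fixed notion of pattern subspace. For an integer $n\ge1$, let $\mathcal E_n$ be the set of $f$ for which the following exist. First, a network with $q,m_0,1/m_0,m_{ij},k_{ij}\le n$. Second, a solution of \eqref{eqn:free} on $[0,1]$, with $|x|,|\dot x|\le n$ and $B\dot x\equiv0$, such that
\[
\|\Pi M|_\Delta\|+\|\Pi K|_\Delta\|+|\Pi x(0)|+|\Pi\dot x(0)|\ge1/n
\]
for every pattern subspace $\Delta\subset\nul B$. Here $\Pi$ is the orthogonal projection onto $\Delta^\perp$.

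The space $\nul B$ depends only on the graph $\mathcal B$, for which there are finitely many choices. By compactness and the Arzel\`a--Ascoli theorem, $\mathcal E_n$ is closed. By Theorem~\ref{thm:indep}, it contains no admissible force. Admissible forces are dense: on a compact interval, approximate $f'$ by $p(x)^2+\varepsilon/(1+x^2)$, where $\varepsilon>0$ and $p$ is a polynomial. Choose $p^2$ to be even in the odd case and not even in the other. So $\mathcal E_n$ is nowhere dense.

For $f$ outside $\bigcup_n\mathcal E_n$, every solution with $B\dot x\equiv0$ starts in $\Delta\times\Delta$ for some equitable $\Delta\subset\nul B$. This is all that the proof of Theorem~\ref{thm:test} takes from Theorem~\ref{thm:indep}.
\end{proof}

\section{Conclusion}

For admissible forces, and for generic ones, global synchronization under the three couplings is decided by the weighted graphs and by whether the force is odd. The dependence on the parameters of the units found in \cite{tuna20} disappears. The only lasting obstruction is an equitable pattern that no damper detects. Our proof needs the logarithmic branch points of the force. It does not decide the case of the pendulum. For the pure Duffing force the test is false, and finding the correct one remains open.

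\begin{thebibliography}{99}
\bibitem{ad} M.~Aguiar and A.~Dias. Synchrony and anti-synchrony in weighted networks. arXiv:2006.14269, 2020.
\bibitem{ax71} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.
\bibitem{ce14} N.~Cuneo and J.-P.~Eckmann. Controlling general polynomial networks. \emph{Communications in Mathematical Physics}, 328:1255--1274, 2014.
\bibitem{flt88} J.D.~Fournier, G.~Levine, and M.~Tabor. Singularity clustering in the Duffing oscillator. \emph{Journal of Physics A}, 21:33--54, 1988.
\bibitem{jp} R.~Joly and M.~Percie du Sert. Generic balanced synchrony patterns in network dynamics. \emph{Portugaliae Mathematica}, published online.
\bibitem{jk85} V.~Jurdjevic and I.~Kupka. Polynomial control systems. \emph{Mathematische Annalen}, 272:361--368, 1985.
\bibitem{nss} J.M.~Neuberger, N.~Sieben, and J.W.~Swift. Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems. arXiv:1805.04144, 2018.
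\bibitem{ren08} W.~Ren. Synchronization of coupled harmonic oscillators with local interaction. \emph{Automatica}, 44:3195--3200, 2008.
\bibitem{stewart22} I.~Stewart. Overdetermined ODEs and rigid periodic states in network dynamics. \emph{Portugaliae Mathematica}, 79:85--161, 2022.
\bibitem{sgp03} I.~Stewart, M.~Golubitsky, and M.~Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. \emph{SIAM Journal on Applied Dynamical Systems}, 2:609--646, 2003.
\bibitem{tuna17} S.E.~Tuna. Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks. \emph{Automatica}, 75:236--243, 2017.
\bibitem{tuna19} S.E.~Tuna. Synchronization of small oscillations. \emph{Automatica}, 107:154--161, 2019.
\bibitem{tunaS} S.E.~Tuna. Structural analysis of synchronization in networks of linear oscillators. arXiv:1912.12078, 2019.
\bibitem{tuna20} S.E.~Tuna. Harmonic synchronization under all three types of coupling: position, velocity, and acceleration. arXiv:2007.07546, 2020.
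\bibitem{wy92} G.J.~Woeginger and Z.~Yu. On the equal-subset-sum problem. \emph{Information Processing Letters}, 42:299--302, 1992.
\end{thebibliography}
\end{document}
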